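# Counting Concepts and Hypotheses Faster Than They Can Be Listed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concepts, and hypotheses learned from positive and negative examples, are usually computed in time linear in their number. It is shown that the number $N$ of concepts of any binary context with $s$ objects and attributes can be found exactly, by a randomized algorithm, in time $s^{O(1)}N^{1-\Omega(1/\log^{12}s)}$. This is $o(N)$ once $N$ exceeds a quasi-polynomial in $s$. Bounds of the same form hold for counting the edges of the Hasse diagram, for counting hypotheses, and for classification. A tree that names every concept by a set of generators can be built on a randomized word RAM in polylogarithmic time per concept, after quasi-polynomial preprocessing. The results apply to labeled graphs when the patterns have a fixed maximum size, and with weaker bounds to unrestricted patterns.

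## 1 Introduction

This paper asks whether exact knowledge about a concept lattice must be paid for concept by concept. In [Kuznetsov 1999] a model of learning from examples is formulated in formal concept analysis (FCA) and extended to labeled graphs. Concepts, hypotheses and the Hasse diagram are generated there in time linear in the number of concepts, and the difficulty of finding this number is pointed out. Counting concepts, hypotheses and minimal hypotheses is #P-complete [Kuznetsov 2001], [Kuznetsov 2004].

Later algorithms lowered the cost per concept from cubic to about quadratic in the number $s$ of objects and attributes [Nourine 1999], [Comin 2015]. Whether a counting algorithm can avoid visiting every concept is discussed in [Chen 2026]. There, subtrees of a special form are counted by a formula, and a worst-case bound is derived from the recent subexponential algorithms for counting satisfying assignments (see [Gaspers 2026]). Bounds in terms of the input size can be better than ours for very large lattices, but they do not adapt to the lattice at hand. We know of no earlier bound that is sublinear in the actual number $N$ of concepts for every context with more than quasi-polynomially many concepts.

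We prove two results for binary contexts.

- **Counting.** The number $N$ can be computed exactly in randomized time $s^{O(1)}N^{1-\Omega(1/\log^{12}s)}$. For every constant $c$, it can be computed in deterministic time $O(N/s^c)+2^{\log^{O(1)}s}$. The same bounds, with $N$ one more than the number of hypotheses, hold for counting hypotheses and for classification (Theorem 2).
- **Generation.** A tree of generators with one vertex per concept can be built in randomized time $N\log^{O(1)}s+2^{\log^{O(1)}s}$ on a word RAM (Theorem 3). Extents and intents are not written out.

Both results hold more generally for families of sets that are closed under subsets and recognized by circuits of constant depth. The gains are asymptotic, and we make no claim of practical speed.

The algebraic tools are known. Summing a polynomial over a block of variables and evaluating the sum at many points is the method of [Williams 2014] and [Chan 2016]. Like the algorithm for constant-depth circuits in [Impagliazzo 2012], it saves time relative to the whole search space, which may be far larger than $N$. Evaluation on a family closed under subsets comes from [Björklund 2010]. The new step is to cut the search tree where its subtrees become small. For suitably chosen generators, the vertices above the cut form, on each level, a family that is much smaller than $N$ and closed under subsets. All subtrees below the cut can then be counted together.

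Logarithms are binary, $[n]=\{1,\dots,n\}$, and $s\ge4$. The machine is a RAM with unit-cost arithmetic and bitwise operations, whose words are long enough to address its memory.

## 2 Learning from Examples and Canonical Generators

We recall the notions of [Ganter 1999] and the learning model of [Finn 1991], in the form given in [Kuznetsov 1999].

**Definition 1.** A *context* is a triple $(G,M,I)$ with $I\subseteq G\times M$. For a set of objects $A\subseteq G$, the set $A'$ consists of the attributes common to all members of $A$. For $B\subseteq M$, the set $B'$ consists of the objects having all attributes of $B$. A *concept* is a pair $(A,A')$ with $A''=A$. It has *extent* $A$ and *intent* $A'$. Ordered by inclusion of extents, the concepts form a lattice $L$. ♦

**Definition 2.** Let $G=G_+$ be a set of positive examples. Let $G_-$ be a set of negative examples, each $h\in G_-$ having a set of attributes $h'\subseteq M$. A *positive hypothesis* is a concept $(A,A')$ with $|A|\ge2$ and $A'\not\subseteq h'$ for all $h\in G_-$. It is *minimal* if no positive hypothesis has a strictly smaller intent. It *applies* to an undefined example $\tau$ if $A'\subseteq\tau'$. Negative hypotheses are obtained by exchanging $G_+$ and $G_-$. The example $\tau$ is *classified* with a sign if some hypothesis of that sign applies to it and none of the other sign does. ♦

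From now on $G=[n]$.

**Definition 3.** The *weight* of $F\subseteq G$ is $\sum_{g\in F}2^g$. The set $F$ is a *canonical generator* if it is the lightest set with closure $F''$. A family of sets is *hereditary* if it contains all subsets of its members. ♦

Distinct sets have distinct weights, so every concept has exactly one canonical generator. Hereditary systems of generators are known (see [Hamrouni 2008]). We also need a test for canonicity that is not sequential.

**Lemma 1.** *The family $\Delta_L$ of canonical generators is hereditary. A set $F$ belongs to it iff $g\notin R_g''$ for all $g\in F$, where*
$$R_g=\{h\in F'': h<g\}\cup\{h\in F: h>g\}.$$

*Proof.* Suppose $S\subseteq F$ has the same closure as a lighter set $S^*$. Then $(F\setminus S)\cup S^*$ is lighter than $F$ and has closure $F''$. This proves heredity.

Let $g\in F$ and $g\in R_g''$. Since $F\setminus\{g\}\subseteq R_g\subseteq F''$, we have $R_g''=F''$. Since $\sum_{h<g}2^h<2^g$, the set $R_g$ is lighter than $F$, so $F$ is not canonical.

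Conversely, let $E$ be lighter than $F$ with $E''=F''$. The largest element $g$ on which they differ lies in $F\setminus E$. Then $E\subseteq R_g$, so $g\in E''\subseteq R_g''$. ♦

Let $\Delta_+$ consist of those $F\in\Delta_L$ with $F'\not\subseteq h'$ for all $h\in G_-$. This family is hereditary, because shrinking $F$ enlarges $F'$. If there are $H_+$ positive hypotheses, then
$$|\Delta_+|\le H_++n+1,\tag{1}$$
since at most $n+1$ extents have fewer than two elements.

**Example 1.** The positive examples in Example 1 of [Kuznetsov 1999] are $1'=ABC$, $2'=ABD$, $3'=AEF$ and $4'=ACG$. Here $\Delta_L=\{\emptyset,1,2,3,4,12,13,14\}$. The generator $13$ has closure $1234$, and the other generators are closed. The negative examples exclude only $13$, and the hypotheses are generated by $12$ and $14$. ♦

## 3 Extension to Hereditary Families

In this section we isolate the property of $\Delta_L$ and $\Delta_+$ that the algorithms use. A set $F\subseteq[n]$ is identified with its characteristic vector $(x_1,\dots,x_n)$.

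**Definition 4.** A family of subsets of $[n]$ is an *$(s,d)$-family* if it is recognized by a circuit of depth at most $d$ with at most $s$ inputs and gates in total. The gates are AND and OR with unbounded fan-in. Negations are free and do not count toward the depth. ♦

The depth $d$ is always a constant, and hidden constants may depend on it.

**Lemma 2.** *Suppose there are at most $s$ examples and attributes in total. The following are $(O(s^2),5)$-families, with circuits constructible in polynomial time:*

1. *$\Delta_L$ and $\Delta_+$;*
2. *the canonical generators of the positive hypotheses, of the minimal ones, and of those applying to a given $\tau$;*
3. *for each $g\in G$, the family $\Gamma_g$ of those $F\in\Delta_L$ for which $F''$ is covered by an extent $A$ with $\min(A\setminus F'')=g$.*

*Proof.* For an attribute $m$, any example $h$, and $g\in G$, put
$$b_m=\bigwedge_{f\in G,\ m\notin f'}\neg x_f,\qquad o_h=\bigvee_{m\notin h'}b_m,\qquad o_{h,g}=\bigvee_{m\in g'\setminus h'}b_m .$$
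These express $m\in F'$, $F'\not\subseteq h'$ and $(F\cup\{g\})'\not\subseteq h'$, respectively. In particular, for $h\in G$ the gate $o_h$ says that $h\notin F''$.

We have $g\notin R_g''$ iff there is an attribute $m\notin g'$ such that every object lacking $m$ lies outside $R_g$. By Lemma 1, $\Delta_L$ is recognized by
$$\bigwedge_{g\in G}\Big(\neg x_g\vee\bigvee_{m\notin g'}\Big(\bigwedge_{h<g,\ m\notin h'}o_h\ \wedge\bigwedge_{h>g,\ m\notin h'}\neg x_h\Big)\Big),$$
where $h$ ranges over $G$. The two innermost conjunctions form one gate, so the depth is 5.

The other families are obtained by feeding further conditions of depth at most 4 into the top gate:

- For $\Delta_+$, add $\bigwedge_{h\in G_-}o_h$.
- For hypotheses, also add $\bigvee_{g<h}(\neg o_g\wedge\neg o_h)$, with $g,h\in G$.
- A hypothesis applies to $\tau$ iff $\neg o_\tau$.
- A hypothesis is minimal iff adding any object outside its extent gives an intent contained in a negative example. This is $\bigwedge_{g\in G}(\neg o_g\vee\bigvee_{h\in G_-}\neg o_{h,g})$.

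In item 3 the extent $A$ can only be $(F\cup\{g\})''$. It covers $F''$ iff $g\notin F''$ and $g\in(F\cup\{h\})''$ for every $h\in A\setminus F''$. So the condition for $\Gamma_g$ is
$$o_g\wedge\bigwedge_{h<g}(\neg o_h\vee o_{h,g})\wedge\bigwedge_{h>g}(\neg o_h\vee o_{h,g}\vee\neg o_{g,h}).\quad ♦$$

Polynomials are kept multilinear by the rule $x_g^2=x_g$. A polynomial of degree at most $D$ then has at most $(n+1)^D$ terms. Part (a) of the next lemma is due to [Beigel 1991] and [Tarui 1993], and part (b) to [Harsha 2019]. We include proofs because we need the construction time and the number of random bits.

**Lemma 3.** *Let $\chi$ be the characteristic function of an $(s,d)$-family, and let $0<\varepsilon\le1/4$. There is a random integer polynomial $P$ of degree at most $D$ with $\Pr[P(F)\ne\chi(F)]\le\varepsilon$ for every $F$, for either of the following bounds:*

*(a) $D=O(\log s\cdot\log(s/\varepsilon))^d$, using $O(\log s\cdot\log(s/\varepsilon))$ random bits;*

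*(b) $D=O(\log^{2d}s\cdot\log(1/\varepsilon))$.*

*Its coefficients can be computed with $s^{O(D)}$ ring operations.*

*Proof.* (a) Consider an OR gate with Boolean inputs $y_1,\dots,y_f$, where $f\le2s$. Let $a=\lceil\log 8s\rceil$. A random affine map of the field with $2^a$ elements uses $2a$ random bits and gives pairwise independent uniform numbers $\zeta_1,\dots,\zeta_{2s}\in\{0,\dots,2^a-1\}$. For $0\le j\le a$ put
$$\sigma_j=\sum_{i:\ \zeta_i<2^{a-j}}y_i .$$
If $z\ge1$ inputs equal 1, choose $j\le a$ with $\mu=z2^{-j}\in(1/4,1/2]$. Then
$$\Pr[\sigma_j=1]\ge \mathbb E\sigma_j-\mathbb E[\sigma_j(\sigma_j-1)]\ge\mu-\mu^2\ge3/16 .$$

Make $r$ independent choices and replace the gate by
$$1-\prod_{\rho=1}^r\prod_{j=0}^a\big(1-\sigma_j^{(\rho)}\big).$$
This is always correct for $z=0$. Otherwise it errs with probability at most $(13/16)^r$, which is at most $\varepsilon/s$ for some $r=O(\log(s/\varepsilon))$.

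Replace $\neg y$ by $1-y$, treat AND gates by De Morgan's law, and use the same random bits at all gates. For fixed $F$, with probability at least $1-\varepsilon$ every replacement is correct on the true inputs of its gate. The composition is then correct at $F$. Its degree is at most $(r(a+1))^d$.

(b) Take an odd number $\ell=O(\log(1/\varepsilon))$ of independent polynomials from (a), each with error $1/4$. Substitute them into the multilinear polynomial of the majority function, which has integer coefficients. Fixing more than half of its variables to one Boolean value leaves a multilinear polynomial that is constant on the Boolean cube, and hence identically constant. So the result is correct whenever most of the $\ell$ values are correct, whatever integers the other values are. By the Chernoff bound this has probability at least $1-\varepsilon$.

In both cases the expansion takes $s^{O(D)}$ additions and multiplications of polynomials, and all intermediate results have degree at most $D$. ♦

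The next lemma is the trimmed zeta transform of [Björklund 2010], stopped at the degree of the polynomial. A similar saving on the full cube appears in [Bouillaguet 2010].

**Lemma 4.** *Let $P=\sum_S c(S)\prod_{g\in S}x_g$ have degree at most $D$. For $F=\{g_1<\dots<g_k\}$ put $e=\min(k,D)$. For $0\le j\le e$, let $F_j$ be the set of the $j$ largest elements of $F$, and put*
$$V(F,j)=\sum_{F_j\subseteq S\subseteq F}c(S).$$
*Then $V(F,0)=P(F)$, $V(F,e)=c(F_e)$, and*
$$V(F,j)=V(F,j+1)+V(F\setminus\{g_{k-j}\},j)\qquad(0\le j<e).\tag{2}$$
*Thus $P$ can be evaluated on a hereditary family, in order of increasing size, with at most $\min(n,D)$ additions per member.*

*Proof.* The first two equalities follow from the definition and the degree bound. For (2), split the sum according to whether $g_{k-j}\in S$. ♦

For a family $\Gamma$, integers $1\le t\le n$ and $0\le i\le n$, and a set $F\subseteq[i]$, put
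$$u_i^\Gamma(F)=\big|\{S\subseteq[n]\setminus[i]:\ |S|\le t,\ F\cup S\in\Gamma\}\big|.$$

**Lemma 5.** *Let $\Gamma$ be an $(s,d)$-family, and let $\mathcal C$ be an explicitly listed hereditary family of subsets of $[i]$. All values $u_i^\Gamma(F)$ for $F\in\mathcal C$ can be computed in time $s^{O(1)}|\mathcal C|+B(t)$, where*

- *$B(t)=2^{O(t\log^{2d+2}s)}$ for a randomized algorithm with error probability at most $2^{-3s}$;*
- *$B(t)=2^{(t\log s)^{O(1)}}$ for a deterministic algorithm.*

*Proof.* There are at most $Z=(n+1)^t$ sets $S\subseteq[n]\setminus[i]$ with $|S|\le t$. All sums over $S$ below range over these sets. Put $\varepsilon=1/(4Z)$.

*Randomized algorithm.* Draw $P$ from Lemma 3(b). It has degree $O(t\log^{2d+1}s)$. Expand
$$U(x_1,\dots,x_i)=\sum_S P(x_1,\dots,x_i,S)$$
modulo $2^{n+1}$. This takes time $2^{O(t\log^{2d+2}s)}$. Evaluate $U$ on $\mathcal C$ by Lemma 4, keeping the sets and coefficients in tries.

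For each $F$, all summands are correct with probability at least $3/4$. Since $u_i^\Gamma(F)\le2^n$, the residue then equals $u_i^\Gamma(F)$. Repeat $O(s)$ times and take the most frequent value at each $F$. With a suitable constant the error at each $F$ is at most $2^{-4s}$, and $|\mathcal C|\le2^s$.

*Deterministic algorithm.* We use modulus amplification as in [Toda 1991], [Beigel 1994] and [Chan 2016]. Let $P_1,\dots,P_W$ be the polynomials of Lemma 3(a) for all choices of the random bits, so that $W=2^{O(t\log^2s)}$. Let $k$ be the least power of two with $2^k>WZ$.

The polynomial $\alpha(y)=3y^2-2y^3$ is divisible by $y^2$ and satisfies $1-\alpha(y)=\alpha(1-y)$. Hence, for $b\in\{0,1\}$, the congruence $y\equiv b\pmod{2^j}$ implies $\alpha(y)\equiv b\pmod{2^{2j}}$. The $(\log k)$-fold iterate $\beta$ of $\alpha$ has degree at most $k^2$. Modulo $2^k$, it maps even integers to 0 and odd integers to 1.

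Expand
$$U(x_1,\dots,x_i)=\sum_S\sum_{j=1}^W\beta\big(P_j(x_1,\dots,x_i,S)\big)$$
modulo $2^k$. The degree is $(t\log s)^{O(1)}$, so the expansion fits the time bound. Evaluate $U$ on $\mathcal C$ by Lemma 4.

The residue $U(F)$ is the number of pairs $(S,j)$ for which $P_j(F\cup S)$ is odd. For each $S$, the fraction of such $j$ differs from the indicator of $F\cup S\in\Gamma$ by at most $\varepsilon$. Thus $U(F)/W$ is within $1/4$ of $u_i^\Gamma(F)$, and rounding gives the exact value. ♦

The cost $B(t)$ of trying all extensions is *added* to the cost of scanning $\mathcal C$. It therefore does no harm that most of these extensions may fail to be canonical.

## 4 Algorithms and Complexity

Let $\Gamma\subseteq\Delta$ be $(s,d)$-families, with $\Delta$ hereditary. We count $\Gamma$ in time measured by $N=|\Delta|$. We may assume $N\ge1$, since this is checked by testing whether $\emptyset\in\Delta$. Fix $1\le t\le n$.

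**Definition 5.** For $F\subseteq[i]$ let
$$E_i(F)=\{S\subseteq[n]\setminus[i]:F\cup S\in\Delta\}.$$
The set $F$ is *heavy at level $i$* if $|E_i(F)|\ge2^t$, and *light* otherwise. The family of heavy sets at level $i$ is denoted by $\mathcal H_i$. ♦

**Lemma 6.**

1. *$\mathcal H_i$ is hereditary, and $|\mathcal H_i|\le N/2^t$.*
2. *If $F$ is light at level $i$, all members of $E_i(F)$ have fewer than $t$ elements.*
3. *$F\in\mathcal H_i$ iff $u_i^\Delta(F)\ge2^t$.*
4. *If $F\in\mathcal H_{i+1}$, then $F\cap[i]\in\mathcal H_i$. Moreover, $\mathcal H_n=\emptyset$.*

*Proof.* If $F^*\subseteq F$, then $E_i(F^*)\supseteq E_i(F)$. Also $\sum_{F\subseteq[i]}|E_i(F)|=N$. This gives item 1.

The family $E_i(F)$ is hereditary. If it has a member with at least $t$ elements, it contains all $2^t$ subsets of some $t$-element set. In that case $F$ is heavy and $u_i^\Delta(F)\ge2^t$. Otherwise $u_i^\Delta(F)=|E_i(F)|$. This gives items 2 and 3.

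Item 4 follows from $E_{i+1}(F)\subseteq E_i(F\cap[i])$ and $|E_n(F)|\le1$. ♦

**Algorithm 1.**

**Step 0.** Put $i:=0$, $\mathcal C:=\{\emptyset\}$ and $\mathrm{Total}:=0$.

**Step 1.** Compute $u_i^\Delta$ and $u_i^\Gamma$ on $\mathcal C$ by Lemma 5.

**Step 2.** For every $F\in\mathcal C$ with $u_i^\Delta(F)<2^t$, add $u_i^\Gamma(F)$ to Total and remove $F$ from $\mathcal C$.

**Step 3.** If $\mathcal C$ is empty or $i=n$, output Total and halt. Otherwise put $\mathcal C:=\mathcal C\cup\{F\cup\{i+1\}:F\in\mathcal C\}$ and $i:=i+1$, and go to Step 1. ♦

**Example 2.** Take $\Gamma=\Delta=\Delta_L$ from Example 1, and $t=2$. Then $\mathcal H_0=\{\emptyset\}$ and $\mathcal H_1=\{\emptyset,1\}$. At level 2 the sets $\emptyset,1,2,12$ are all light, and they contribute $3+3+1+1=8$. ♦

**Theorem 1.** *Let $\Gamma\subseteq\Delta$ be $(s,d)$-families given by their circuits, where $d$ is constant, $\Delta$ is hereditary, and $N=|\Delta|\ge1$ is not known in advance.*

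*(a) A randomized algorithm, with probability at least $1-2^{-s}$, outputs exactly $|\Gamma|$ within time*
$$s^{O(1)}N^{1-\Omega(1/\log^{2d+2}s)}.$$

*(b) For each $1\le t\le n$, a deterministic algorithm computes $|\Gamma|$ in time $s^{O(1)}N/2^t+2^{(t\log s)^{O(1)}}$. In particular, time $O(N/s^c)+2^{\log^{O(1)}s}$ suffices for every constant $c$.*

*Proof.* Suppose that all computations in Step 1 are correct. By induction and items 3 and 4 of Lemma 6, Step 2 at level $i$ leaves $\mathcal C=\mathcal H_i$. By item 1, the family passed to the next level is hereditary and has at most $2N/2^t$ members. So Lemma 5 applies at every level, and the total time is
$$s^{O(1)}\big(N/2^t+B(t)\big).\tag{3}$$

A set $X\in\Gamma$ can be counted at level $i$ only if $X\cap[i]$ is light and either $i=0$ or $X\cap[i-1]\in\mathcal H_{i-1}$. By item 4, exactly one level has this property. At that level $|X\setminus[i]|<t$ by item 2, so $X$ is indeed counted by $u_i^\Gamma(X\cap[i])$. No other sets are counted. Hence the output is $|\Gamma|$.

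The first bound in (b) follows from (3). For the second, take $t=\lceil C\log s\rceil$ with a sufficiently large constant $C$. If this exceeds $n$, try all $2^n=s^{O(1)}$ sets instead.

For (a), write $B(t)\le2^{t\Lambda}$, where $\Lambda=C\log^{2d+2}s\ge1$, and put $\eta=1/(2\Lambda)$. Interleave the runs of Algorithm 1 for $t=1,\dots,n$ with an ordinary backtracking enumeration of $\Delta$, which counts $\Gamma$ in time $s^{O(1)}N$. Return the first answer. The probability that any call of Lemma 5 errs is at most $2n(n+1)2^{-3s}\le2^{-s}$.

If $N^\eta<2$, backtracking finishes in time $s^{O(1)}N^{1-\eta}$. Otherwise $t=\lfloor\eta\log N\rfloor$ lies between 1 and $n$. For this $t$ we have $N/2^t\le2N^{1-\eta}$ and $B(t)\le\sqrt N\le N^{1-\eta}$, so (3) gives the bound. ♦

**Theorem 2.** *Let binary data with at most $s$ examples and attributes be given. Each task below can be solved exactly, with probability at least $1-2^{-s}$, in time*
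$$s^{O(1)}N^{1-\Omega(1/\log^{12}s)}.$$
*For every constant $c$, it can also be solved deterministically in time $O(N/s^c)+2^{\log^{O(1)}s}$.*

1. *Counting the concepts and the edges of the Hasse diagram. Here $N=|L|$.*
2. *Counting the positive hypotheses, the minimal ones, and those that apply to a given example. Here $N=H_++1$.*
3. *Classifying an undefined example. Here $N=H_++H_-+1$, where $H_-$ is the number of negative hypotheses.*

*Proof.* Apply Theorem 1 with $d=5$ to the families of Lemma 2.

For item 1 take $\Delta=\Delta_L$. Each edge of the diagram is determined by its lower extent and the least object added, so there are $\sum_g|\Gamma_g|$ edges.

For item 2 take $\Delta=\Delta_+$ and use (1). For item 3 count the applicable hypotheses of each sign and test which counts are zero. ♦

The randomized bound is $o(N)$ when $\log N\ge C\log^{13}s$ for a sufficiently large constant $C$. In items 2 and 3 it does not involve $|L|$, which may be much larger than the number of hypotheses.

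We turn to the graph model of [Kuznetsov 1999]. Let there be $p$ examples, each a graph with at most $v$ vertices, whose vertex labels come from a given ordered set of size $\lambda$. Write $m\preceq g$ if some injection from the vertices of $m$ to those of $g$ preserves edges and sends each label to a greater or equal one.

For $k\le v$, take as attributes all labeled graphs on the vertex sets $[j]$, $j\le k$, with incidence $m\preceq g$. There are at most $(k+1)\lambda^k2^{k^2}$ attributes, and each incidence is decided by trying at most $v^k$ maps.

For $k=v$ and nonempty $A$, the meet of the graphs in $A$ consists of the maximal members of $A'$, up to isomorphism. It is therefore subsumed by an example $h$ iff $A'\subseteq h'$. So nonempty sets have the same closures as in the graph model, and the hypotheses are the same. A smaller $k$ restricts the size of the patterns. This representation is from [Ganter 2001], and Theorem 2 applied to it gives the following.

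**Corollary.** *For graph examples and patterns with at most $k$ vertices, the tasks of Theorem 2 can be solved in randomized time*
$$2^{O(q)}N^{1-\Omega(q^{-12})},\qquad q=k^2+k\log(v\lambda)+\log p.$$
*For fixed $k$, the number $q$ is logarithmic in the input size. The unrestricted model is the case $k=v$.* ♦

We now consider generation. The *tree* of a hereditary family has its members as vertices. The parent of $F\ne\emptyset$ is $F^-=F\setminus\{\max F\}$, and $F$ carries the label $\max F$. The tree of $\Delta_L$ has one vertex per concept. As in the Close-by-One algorithm, the extent at a vertex is the closure of the labels on the path to it.

Put $\max\emptyset=0$. Let $\varphi(F)$ be the least $g>\max F$ with $F\cup\{g\}\in\Delta$. For $F\neq\emptyset$, let $\psi(F)$ be the least $g>\max F$ with $F^-\cup\{g\}\in\Delta$. Undefined values are set to 0. These are the labels of the first child and the next sibling of $F$.

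Each bit of $\varphi$ and $\psi$ has a circuit of size $s^{O(1)}$ and depth $d+O(1)$. Indeed, $F^-$ has coordinates $x_h\wedge\bigvee_{f>h}x_f$, and the condition $g>\max F$ is $\bigwedge_{h\ge g}\neg x_h$. One copy of the membership circuit tests each candidate $g$. Two more layers select the least successful candidate and output its bits.

Let $w$ be the minimum of $s$ and the word length. Since the tree is stored in memory and $N\le2^s$, we have $2^w\ge\max(N,s)$.

**Algorithm 2.**

**Step 0.** For each bit of $\varphi$ and $\psi$, draw $R=\Theta(w)$ independent polynomials from Lemma 3(a) with $\varepsilon=1/4$, and expand them modulo 2. Pack them into one polynomial with coefficients in $\mathbb F_2^R$. Let $D=\log^{O(1)}s$ bound the degrees. Store the coefficients in tries. Create the root and process it by Steps 2 and 3.

**Step 1.** Build the tree level by level. For each vertex of the last completed level, create its first child using $\varphi$ and its further children using $\psi$, stopping at the value 0. Process each new vertex at once by Steps 2 and 3. Store siblings consecutively. Halt when a level is empty.

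**Step 2.** For the new vertex $F=\{g_1<\dots<g_k\}$, store pointers to $F\setminus\{g_{k-j}\}$ for $0\le j<\min(k,D)$. Pointer 0 leads to the parent. For $j\ge1$, follow pointer $j-1$ of the parent and find the child labeled $g_k$ by binary search.

**Step 3.** Compute and store the values $V(F,j)$ of all packed polynomials by Lemma 4. Take each bit of $\varphi(F)$ and $\psi(F)$ to be the majority of its $R$ values. ♦

**Theorem 3.** *Let $\Delta$ be a hereditary $(s,d)$-family with $N\ge1$ members, where $d$ is constant. With probability at least $1-1/s$, Algorithm 2 builds its tree on a word RAM in time*
$$N\log^{O(1)}s+2^{\log^{O(1)}s}.$$
*In particular, for binary data with at most $s$ examples and attributes, this bound holds for the tree of $\Delta_L$, with $N=|L|$, and for the tree of $\Delta_+$, with $N\le H_++n+1$.*

*Proof.* Choose $R$ so that each majority errs with probability at most $2^{-4w}$. The values of $\varphi$ and $\psi$ on $\Delta$ have at most $2sN\le2^{3w}$ bits in total. So all of them are correct with probability at least $1-2^{-w}\ge1-1/s$.

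Assume this event. By induction on the level, the algorithm creates exactly the members of $\Delta$. All sets needed in Step 2 and on the right side of (2), other than $F$ itself, are proper subsets of $F$. By heredity they lie on completed levels.

Step 0 takes time $s^{O(D)}$. Step 2 takes $O(D\log s)$ operations per vertex. In Step 3 there are $O(\log s)$ packed polynomials, and each coefficient occupies $O(1)$ words. For each polynomial, looking up $c(F_e)$ and applying (2) takes $O(D)$ operations. The ones among the $R$ resulting bits are counted in $O(\log s)$ operations by adding adjacent fields in parallel. The total is $O(D\log s)$ per vertex.

The last assertion follows from Lemma 2 and (1). ♦

The algorithms of [Kuznetsov 1999] work in any semilattice, through the meet $\sqcap$ and the subsumption test $\sqsubseteq$ alone. A standard argument shows that Theorem 2 has no counterpart at that level of generality.

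**Proposition.** *Suppose an algorithm can form meets of descriptions but learns about them only through tests $\sqsubseteq$. Suppose that on every input it outputs $|L|$ with probability at least $2/3$. Then for every even $n\ge4$ there is an input with $n$ objects and $|L|>2^{n-1}$ on which it makes $\Omega(|L|/\sqrt n)$ tests in expectation.*

*Proof.* Let the closed sets be $[n]$ and all sets with at most $n/2$ elements. Describe the objects by the singletons, and let $\sqcap$ be the closure of the union. For each $X$ with $|X|=n/2$, form another input by omitting the closed set $X$. This input has one concept fewer.

Every description held by the algorithm is the meet of a known set of objects. A test therefore asks whether $T\subseteq S''$ for known sets $S$ and $T$. Its answer is the same on both inputs unless $S=X$. So, on the first input, each $X$ must occur in some test with probability at least $1/3$. The expected number of tests is at least $\frac13\binom n{n/2}$. ♦

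## 5 Conclusion

For binary contexts with more than quasi-polynomially many concepts, time linear in the number of concepts is not needed for exact counting. The same is true of counting hypotheses and of classification, relative to the number of hypotheses. In this range concepts can also be generated, as a tree of generators, at polylogarithmic cost each.

We have not optimized the power of the logarithm. A bound $s^{O(1)}N^{1-\varepsilon}$ with constant $\varepsilon>0$ would have a consequence outside FCA. Given a monotone CNF with $v$ variables, take as objects the variables and one more object $z$. For each variable introduce an attribute missing only at that variable. For each clause introduce an attribute missing exactly at $z$ and at the variables of the clause.

Every set containing $z$ is then an extent, and a set without $z$ is an extent iff it misses some clause. So $|L|$ equals $2^{v+1}$ minus the number of models. The stronger bound would thus count the models, for any number and width of clauses, in time $2^{(1-\varepsilon)v}$ times a polynomial in the size of the formula. We leave this question open, together with the extension to arbitrary support thresholds.
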